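\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A cube law for the transient time\\ of diffusion-based non-parametric learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network learning scheme of Wachel, Kowalczyk and Rojas, agents store estimates with error bounds, discard the redundant ones, and answer each random request with the nearest stored estimate. We ask how long it takes until every agent reports bounds as tight as the best ones in the network. For uniformly sampled inputs, and for any network of bounded degree, diameter $d$ and size polynomial in $d$, the worst case over the noise levels is $d^3$ rounds, up to logarithmic factors. Until then, estimates may stay within $O(\log^2 d)$ hops of their origin. As a consequence, improving the sensors of intermediate agents can multiply the error of a distant agent by almost $d$. Without discarding, crossing the network takes exponential time, while a simple modification of the scheme needs only linear time.
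\end{abstract}

\section{Introduction}
A decentralized learning method is useful once it lets an agent profit from measurements taken elsewhere. The time needed to reach this regime is called the transient time, and it determines how large a network the method can serve.

For methods that average the agents' estimates, such as diffusion least-mean squares \cite{lopes}, the effect of the network is usually expressed through the spectrum of a mixing matrix. Sharp transient times of this kind are known for distributed stochastic gradient descent \cite{pu}, and optimal non-parametric rates for distributed gradient descent were obtained in \cite{richards}. Other works quantify the delay of decentralized decision-making \cite{carpentiero} and the loss caused by relaying estimates through a hierarchy \cite{stolarczyk,dacol}. The literature on gossip studies how fast a given collection of messages reaches all nodes \cite{topkis,deb}.

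The scheme of Wachel, Kowalczyk and Rojas \cite{wkr} works differently. Each agent keeps producing \emph{tuples}, which consist of a location, a kernel estimate at that location and an error bound. Agents request random points, and their neighbors reply with the nearest tuple they have. Nothing is averaged across agents, and the messages compete: a tuple is forwarded only if a request falls in its Voronoi cell, and it is discarded when a better one appears nearby. The error bound in \cite{wkr} is stated in terms of the tuples that an agent has acquired. Which tuples arrive, and when, is examined there by simulation. The follow-up \cite{kwr} changes the exchange protocol and leaves the role of the topology to future work. We know of no earlier bound on the transient time of this scheme.

This paper establishes the following results for a network of diameter $d$.
\begin{itemize}
\item For arbitrary inputs and noise levels, any stored bound is matched by all agents $\tau$ rounds later, with an additive loss of order $d^2/\tau$ up to a logarithmic factor (Theorem~\ref{th:upper}).
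\item If neighboring agents have similar noise levels, tuples stay close to their origin for a long time (Theorem~\ref{th:conf}). On every network of bounded degree and polynomial size, the worst-case transient time for uniform inputs is therefore between $cd^3/\log^5 d$ and $d^3$ (Corollary~\ref{cor:cube}).
\item Reducing the noise of some agents can multiply the actual error of another agent by $d$, up to logarithmic factors (Theorem~\ref{th:paradox}). This resembles Braess's paradox \cite{braess} and its informational version \cite{acemoglu}, although no agent here acts strategically.
\item Two routines that \cite{wkr} leaves to the user can change the transient time from exponential to linear in $d$ (Propositions~\ref{pr:keep} and~\ref{pr:fast}).
\end{itemize}
Section~\ref{sec:pf} specifies the model, and Section~\ref{sec:main} proves the cube law. Section~\ref{sec:ex} treats the paradox and the variants of the scheme. Section~\ref{sec:con} concludes, and the auxiliary lemmas are proved in the Appendix.

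\section{Problem formulation}\label{sec:pf}
The network is a connected undirected graph with $M\ge2$ agents, diameter $d$ and degrees at most $\Delta$. In round $t=1,2,\dots$, agent $k$ obtains an input $\xi_{k,t}\in[0,1]$ and an output
\[
y_{k,t}=m(\xi_{k,t})+\eta_{k,t}.
\]
The function $m$ is Lipschitz with a known constant, which we normalize to $1$ by rescaling the outputs. The noise level (sub-Gaussian parameter) of agent $k$ is $\sigma_k\in(0,\bar\sigma]$. A confidence parameter $\delta\in(0,1)$ is fixed throughout.

We use the box kernel, as in the experiments of \cite{wkr}, and the bandwidth that minimizes the error bound, as in Remark~2 there. Let $\kappa_{k,t}(x,h)$ count the inputs $\xi_{k,1},\dots,\xi_{k,t}$ in $[x-h,x+h]$. The local bound of \cite[Lemma~1]{wkr} is then
\begin{equation}\label{eq:beta}
\beta_{k,t}(x):=\min_{h\ge0}\bigl\{h+\sigma_k\,\psi(\kappa_{k,t}(x,h))\bigr\},
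\qquad
\psi(\kappa):=2\sqrt{\frac{\log(\sqrt{1+\kappa}/\delta)}{\kappa}}\quad(\kappa\ge1),
\end{equation}
with $\psi(\kappa):=\psi(1)/\kappa$ for $0<\kappa<1$ and $\psi(0):=\infty$. The local estimate $\hat\mu_{k,t}(x)$ is the average of the outputs in the minimizing window. Since $\psi$ decreases and windows can be enlarged,
\begin{equation}\label{eq:mono}
\beta_{k,t}(x)\le\beta_{k,s}(z)+|x-z|\qquad\text{for } s\le t .
\end{equation}

A tuple $(z,\mu,\beta)$ has location $z$, estimate $\mu$ and bound $\beta$. At a point $x$ it gives the bound $\beta+|x-z|$. We say that $(z',\mu',\beta')$ \emph{dominates} $(z,\mu,\beta)$ if $\beta'+|z-z'|\le\beta$, that is, if it gives a bound at least as tight at every point. The command \textsc{Append} discards a new tuple if a stored one dominates it. Otherwise it stores the new tuple and removes those that it dominates. The text of \cite{wkr} mentions a Lipschitz-based elimination routine without specifying it. We take this one because it removes exactly the redundant tuples.

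\begin{algorithm}[H]
\caption{Tuple diffusion, after \cite{wkr}: round $t$ of agent $k$}\label{alg}
\begin{algorithmic}[1]
\State \textsc{Append} the local tuple $\bigl(\xi_{k,t},\hat\mu_{k,t}(\xi_{k,t}),\beta_{k,t}(\xi_{k,t})\bigr)$
\State \textsc{Append} the tuples sent to $k$ in round $t-1$; call the resulting store $\TT_{k,t}$
\State \textsc{Select} a request $U_{k,t}$ and announce it to the neighbors
\State \textsc{Send} to each neighbor $i$ the tuple of $\TT_{k,t}$ located nearest to $U_{i,t}$
\end{algorithmic}
\end{algorithm}

We index a request by the round in which it is answered, and we let all appends of a round precede its replies. Ties go to the smaller location or bandwidth. The \emph{envelope} of a store is
\[
B_{k,t}(x):=\min\{\beta+|x-z|\colon (z,\mu,\beta)\in\TT_{k,t}\}.
\]
It is $1$-Lipschitz in $x$. Every tuple ever appended is dominated by a stored one, so the envelope is non-increasing in $t$. No stored tuple dominates another, so
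\begin{equation}\label{eq:onenv}
\beta=B_{k,t}(z)\qquad\text{for every }(z,\mu,\beta)\in\TT_{k,t}.
\end{equation}
As in \cite[Theorem~1]{wkr}, agent $k$ reports at $x$ the bound
\[
R_{k,t}(x):=\min\{\beta_{k,t}(x),B_{k,t}(x)\},
\]
together with the estimate $\hat m_{k,t}(x)$ that attains it. By \eqref{eq:mono}, no agent can report less than
\[
\beta^*_t(x):=\min_j\beta_{j,t}(x).
\]
Our question is how large $t$ must be for $R_{k,t}/\beta^*_t$ to be close to $1$ at all agents.

Let $\F_t$ be generated by the inputs of rounds up to $t$ and the requests of rounds before $t$. It determines the locations and bounds in all the stores $\TT_{k,t}$.

\medskip
\textit{Assumption} 1. For every $t$, the requests $U_{k,t}$ are uniform on $[0,1]$, independent of each other and independent of $\F_t$.

\textit{Assumption} 2. The inputs are i.i.d., uniform on $[0,1]$, and independent of the requests.

\textit{Assumption} 3. For some $\theta>0$, all neighbors $i,k$ satisfy $|\log(\sigma_i/\sigma_k)|\le\theta$.
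\medskip

Uniform requests are used in the experiments of \cite{wkr}, and Theorem~\ref{th:upper} needs nothing else. Assumptions 2 and 3 describe the setting in which we show that diffusion is slow: all agents sample alike, and sensor quality changes gradually across the network. We study the bounds as the numbers that the agents compute. Our statement about actual errors is proved directly, so we do not use the coverage guarantees of \cite{wkr}. The symbols $c,C$ denote positive constants that depend only on $\delta,\bar\sigma,\Delta$ unless stated otherwise.

\section{Transient time of tuple diffusion}\label{sec:main}
We begin with the upper bound. A good tuple may be hidden behind others that lie closer to the request. By \eqref{eq:onenv}, however, tuples stored close to it are almost as good.

\begin{theorem}\label{th:upper}
Suppose that Assumption 1 holds. Let $s\ge1$ and $\tau\ge d$ be integers, and let $0<\zeta<1$. With probability at least $1-\zeta$, for all agents $j,k$ and all $x\in[0,1]$,
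\[
B_{k,s+\tau}(x)\le B_{j,s}(x)+\frac{16\,d\,\bigl(d+\log(M\tau/\zeta)\bigr)}{\tau}.
\]
\end{theorem}

\begin{proof}
Fix $x$ and $k$. Suppose that $(z,\mu,\beta)$ attains $B_{i,r}(x)$, and that agent $i$ answers a request $u$ in round $r$ with $(z',\mu',\beta')$. Then $|z'-z|\le2|u-z|$, and $\beta'\le\beta+|z'-z|$ by \eqref{eq:onenv}. Hence
\begin{equation}\label{eq:hop}
\beta'+|x-z'|\le B_{i,r}(x)+4|u-z|.
\end{equation}
Condition on $\F_s$, and take a shortest path $k_0,k_1,\dots$ to $k$ from an agent $k_0$ that minimizes $B_{k_0,s}(x)$. Put $n=\lfloor\tau/d\rfloor\ge\tau/(2d)$ and $s_i=s+in$. Let $W_i$ be the minimum, over $s_{i-1}\le r<s_i$, of the distance from $U_{k_i,r}$ to the location of the tuple attaining $B_{k_{i-1},r}(x)$. By \eqref{eq:hop} and monotonicity in time,
\[
B_{k_i,s_i}(x)\le B_{k_{i-1},s_{i-1}}(x)+4W_i .
\]
The location in question is $\F_r$-measurable, so $\Pp\{W_i>w\mid\F_{s_{i-1}}\}\le e^{-nw}$ for $w\ge0$. Therefore $\E\{e^{nW_i/2}\mid\F_{s_{i-1}}\}\le2$. By Markov's inequality,
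\[
\sum_iW_i\le\frac2n\Bigl(d\log2+\log\frac{M\tau}{\zeta}\Bigr)
\]
except with probability $\zeta/(M\tau)$. Take a union bound over $k$ and over the midpoints $x$ of $\tau$ equal subintervals of $[0,1]$. Passing to all $x$ costs at most $1/\tau$, because envelopes are $1$-Lipschitz. The claim follows since $16\log2+1<16$.
\end{proof}

Under Assumption 2 the local bounds are of order $t^{-1/3}$, apart from logarithms. The loss $d^2/t$ thus becomes negligible at $t\approx d^3$.

Here is the intuition for why this much time is needed. Let $\theta\approx1/d$. A tuple from a better neighbor beats the local ones by about $t^{-1/3}/d$. It clears an interval of that length, so it waits about $d\,t^{1/3}$ rounds to be requested. The local bounds make up its advantage in about $t/d$ rounds. For $t\ll d^3$ it is therefore likely to be eliminated first. A proof must also exclude lucky tuples, whose advantage and speed grow with every hop. It must further control the ends of $[0,1]$, where Voronoi cells can be much larger.

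Fix a horizon $T\ge2$, and put $\ell:=\log(MT)$ and $b_t:=(\ell/t)^{1/3}$. Define
\[
\varphi(\sigma,t):=\min_{h>0}\{h+\sigma\psi(2th)\},\qquad
w(\sigma,t):=\varphi(\sigma,t)+\frac{\ell}{t},\qquad
g(\sigma,t):=\sqrt{\frac{\ell\,w(\sigma,t)}{t}} .
\]
Here $\varphi$ is the typical local bound and $g$ is the scale of its fluctuations. Note that $\ell/t\le g\le w$. For $\sigma=\sigma_k$ we write $\varphi_k(t)$, $w_k(t)$ and $g_k(t)$.

\begin{lemma}\label{L:profile}
For $a\ge1$,
\begin{align}
a^{-1}\varphi(\sigma,t)&\le\varphi(\sigma,at)\le a^{-1/9}\varphi(\sigma,t),\label{eq:time}\\
a^{1/2}\varphi(\sigma,t)&\le\varphi(a\sigma,t)\le a\,\varphi(\sigma,t).\label{eq:noise}
\end{align}
For fixed $\sigma$ and all $t\ge2$, $\varphi(\sigma,t)$ is of order $(t^{-1}\log t)^{1/3}$. Consequently, $t\,g_k(t)$ is non-decreasing in $t$, and
\begin{equation}\label{eq:scales}
w_k(t)\le Cb_t,\qquad g_k(t)\le Cb_t^2\qquad\text{for all rounds }\ell\le t\le T .
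\end{equation}
\end{lemma}

Let $\beta^\sigma_{k,t}$ denote the bound \eqref{eq:beta} computed from the inputs of agent $k$ with $\sigma$ in place of $\sigma_k$.

\begin{lemma}\label{L:local}
Suppose that Assumption 2 holds. There is a constant $C_0$ such that, if $t_0$ is any sufficiently large constant multiple of $\ell$, then with probability at least $1-1/(2T)$ the following hold for all $k$ and $t\le T$:
\begin{enumerate}
\item[(a)] $\beta^\sigma_{k,t}(x)\ge\varphi(\sigma,t)-C_0\,g(\sigma,t)$ for all $\sigma>0$ and $x\in[0,1]$;
\item[(b)] $\max\{\beta_{k,t}(x),B_{k,t}(x)\}\le\varphi_k(t)+C_0\,g_k(t)$ for $t\ge t_0$ and $x\in[\frac1{16},\frac{15}{16}]$;
\item[(c)] $B_{k,t}(x)\le C_0\,b_t$ for $t\ge t_0$ and $x\in[0,1]$.
\end{enumerate}
\end{lemma}

The next lemma is a path-counting estimate of the kind that is standard in first-passage percolation.

\begin{lemma}\label{L:walks}
Suppose that Assumptions 1--2 hold, and fix a family of at most $M+1$ deterministic positive sequences $(\rho_r)_{r\le T}$. With probability at least $1-1/(2T)$, the following holds for every sequence in the family, every input $z$ of the first $T$ rounds, and all rounds $a\le a'\le T$. If $k_1,\dots,k_n$ is a walk in the network, $a\le r_1<\dots<r_n\le a'$, and $|U_{k_i,r_i}-z|\le\rho_{r_i}$ for all $i$, then
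\[
n\le15\Delta\sum_{r=a}^{a'}\rho_r+6\ell .
\]
\end{lemma}

The three lemmas are proved in the Appendix. We can now state the main result. Write $J:=[\frac14,\frac34]$.

\begin{theorem}\label{th:conf}
There are constants $c,C$ with the following property. Suppose that Assumptions 1--3 hold and that
\begin{equation}\label{eq:cond}
T\,\theta^3\,\ell^5\le c .
\end{equation}
Then, with probability at least $1-1/T$, for all agents $k$ and all rounds $C\ell\le t\le T$:
\begin{enumerate}
\item[(i)] every tuple of $\TT_{k,t}$ located in $J$ was created within $C\ell^2$ hops of $k$;
\item[(ii)] $R_{k,t}(x)\ge\beta_{k,t}(x)-C(\ell/t)^{2/3}$ for all $x\in J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C_1=2C_0+3$. We work on the events of Lemmas~\ref{L:local} and~\ref{L:walks}, the latter for the sequence $\rho_r=C_0b_r$ and the $M$ sequences $\rho_r=2C_1g_j(r)$. The rest of the argument is deterministic.

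By \eqref{eq:scales}, we can choose $C_2$ so that $\Gamma_t:=C_2b_t^2\ge2C_1g_k(t)$ for all $k$ and $\ell\le t\le T$. Take $t_0$ in Lemma~\ref{L:local} so large that $\Gamma_t\le\frac1{16}$ for $t\ge t_0$. Define
\[
\nu:=\lceil C_3\ell^2\rceil,\qquad Z_t:=\frac18+K\theta\sum_{r=1}^tb_r^2,\qquad \dep(x):=\min\{x,1-x\}.
\]
The large constants $C_3$ and $K$ are chosen below, with $\nu\ge t_0$. The generic constants in Steps 1--4 do not depend on them. The constant $c$ in \eqref{eq:cond} is chosen last, so that
\begin{equation}\label{eq:small}
Z_T\le\tfrac14,\qquad 4\nu\theta\,w_k(t)\le g_k(t)\quad\text{for all $k$ and }t_0\le t\le T.
\end{equation}
This is possible because $\sum_{r\le T}b_r^2\le3\ell^{2/3}T^{1/3}$, because $g_k(t)/w_k(t)\ge b_T/C$ by \eqref{eq:scales}, and because $\ell^2\theta/b_T=(T\theta^3\ell^5)^{1/3}$. In particular, $4\nu\theta\le1$.

The increasing depth $Z_t$ will bound how far the influence of the endpoints has spread. We prove by induction on $t\in[t_0,T]$ that
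\begin{equation}\label{eq:ind}
B_{k,t}(x)\ge\varphi_k(t)-(C_0+2)\,g_k(t)\qquad\text{for all $k$ and all $x$ with }\dep(x)\ge Z_t-\Gamma_t .
\end{equation}
Assume \eqref{eq:ind} for all rounds in $[t_0,t)$; for the first round this is no assumption. Take $(z,\mu,\beta)\in\TT_{k,t}$, created by agent $j$ in round $s$. It reached $k$ along a walk, by hops in strictly increasing rounds before $t$. Call a hop in round $r$
\begin{itemize}
\item \emph{early} if $r<t_0$;
\item \emph{inner} if $r\ge t_0$ and $\dep(z)\ge Z_r$;
\item \emph{outer} if $r\ge t_0$ and $\dep(z)<Z_r$.
\end{itemize}
The three kinds occur in this order, and there are at most $\nu$ early hops.

\smallskip
\emph{Step 1: an inner hop needs an accurate request.} Suppose that agent $i$ sends the tuple in an inner hop in round $r$, in reply to a request $u$. We claim that $|u-z|<\rho:=C_1g_i(r)$.

All points of $[z-2\rho,z+2\rho]$ have depth at least $Z_r-\Gamma_r\ge\frac1{16}$. By \eqref{eq:ind} and Lemma~\ref{L:local}(b), the oscillation of $B_{i,r}$ on this interval is at most $(2C_0+2)g_i(r)<\rho$. Suppose that $|u-z|\ge\rho$, and let $u'$ lie between $z$ and $u$ at distance $\rho$ from $z$. As $z$ is nearest to $u$, no stored tuple is located in $(u'-\rho,u'+\rho)$. Moving from $u'$ by $\rho$ towards the tuple that attains $B_{i,r}(u')$ therefore lowers the envelope by $\rho$. This contradicts the bound on the oscillation.

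\smallskip
\emph{Step 2: there are fewer than $\nu$ inner hops.} Suppose that agent $i$ sends the tuple in its $\nu$-th inner hop, in round $r$. Every sender so far is within $2\nu$ hops of $j$, so its noise level is at most $e^{2\nu\theta}\sigma_j\le(1+4\nu\theta)\sigma_j\le2\sigma_j$. By \eqref{eq:noise}, its function $g$ is at most $2g_j$. By \eqref{eq:noise} and \eqref{eq:small}, $\varphi_i(r)\le\varphi_j(r)+g_j(r)$. The tuple belongs to $\TT_{i,r}$, so \eqref{eq:onenv} and Lemma~\ref{L:local}(b) give
\[
\beta=B_{i,r}(z)\le\varphi_j(r)+(2C_0+1)g_j(r).
\]
Let $q=\max\{s,\lceil r/2\rceil\}$. By \eqref{eq:mono}, Lemma~\ref{L:local}(a) and Lemma~\ref{L:profile},
\[
\beta\ge\beta_{j,q}(z)\ge\Bigl(\frac rq\Bigr)^{1/9}\varphi_j(r)-2C_0g_j(r)
\ge\Bigl(1+\frac{r-q}{9r}\Bigr)\varphi_j(r)-2C_0g_j(r).
\]
Together these give $(r-q)\varphi_j(r)\le Cr\,g_j(r)$. Since $\ell\le r\,g_j(r)$, the same holds with $w_j(r)$ in place of $\varphi_j(r)$. Multiplying by $g_j(r)/w_j(r)$, we obtain
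\[
(r-q)\,g_j(r)\le C\ell .
\]
Recall that $g_j(n)\le(r/n)g_j(r)$ for $n\le r$. If $q=s$, then $\sum_{n=s}^rg_j(n)\le2(r-s+1)g_j(r)\le C\ell$. Otherwise $r-q\ge r/3$, so $g_j(n)\le C\ell/n$ for all $n\le r$. In both cases
\[
\sum_{n=s}^rg_j(n)\le C\ell^2 .
\]
By Step 1, each of the first $\nu$ inner hops, made in a round $n\in[s,r]$, answers a request within $2C_1g_j(n)$ of $z$. Lemma~\ref{L:walks} gives $\nu\le C\ell^2$, which is false for $C_3$ large enough.

\smallskip
\emph{Step 3: outer hops.} Let the first outer hop, if there is one, occur in round $r'$. For $r\ge t_0$, the tuple of $\TT_{i,r}$ nearest to $u$ is within distance $B_{i,r}(u)\le C_0b_r$ of $u$, by Lemma~\ref{L:local}(c). For $C_3$ large enough, Lemma~\ref{L:walks} thus bounds the number of outer hops by
\[
\nu+C\sum_{r'<r\le t}b_r\le\nu+\frac{C}{b_t}\sum_{r'<r\le t}b_r^2=\nu+\frac{C\,(Z_t-Z_{r'})}{K\theta\,b_t}.
\]
Let $\dep(x)\ge Z_t-\Gamma_t$. Since $\dep(z)<Z_{r'}$, we have $Z_t-Z_{r'}\le|x-z|+\Gamma_t$. With or without outer hops, the total number $N$ of hops therefore satisfies
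\begin{equation}\label{eq:N}
N\le3\nu+\frac{C\,(|x-z|+\Gamma_t)}{K\theta\,b_t}.
\end{equation}

\emph{Step 4: closing the induction.} By \eqref{eq:scales}, $\varphi_k(t)\le Cb_t$ and
\[
\varphi_k(t)\,\Gamma_t/b_t\le C_2\,w_k(t)\,b_t\le C\sqrt{w_k(t)\,b_t^3}=Cg_k(t).
\]
For $K$ large enough, \eqref{eq:small} and \eqref{eq:N} now give $N\theta\varphi_k(t)\le2g_k(t)+|x-z|$. Since $\sigma_j\ge e^{-N\theta}\sigma_k$, inequality \eqref{eq:mono} and Lemma~\ref{L:local}(a) yield
\[
\beta\ge e^{-N\theta}\beta^{\sigma_k}_{j,t}(z)\ge(1-N\theta)\varphi_k(t)-C_0g_k(t)\ge\varphi_k(t)-(C_0+2)g_k(t)-|x-z| .
\]
This holds for every tuple of $\TT_{k,t}$, which proves \eqref{eq:ind} for round $t$.

\smallskip
Finally, $Z_T\le\frac14$, so a tuple located in $J$ makes no outer hops. It thus makes at most $2\nu$ hops, which proves (i). Claim (ii) follows from \eqref{eq:ind}, Lemma~\ref{L:local}(b) and \eqref{eq:scales}.
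\end{proof}

\begin{remark}
The law of the requests enters this proof only through Lemma~\ref{L:walks}. Suppose that each request has a density bounded by $F$, conditionally on all inputs and all earlier requests. Then the lemma holds with $15F\Delta$ in place of $15\Delta$, and Theorem~\ref{th:conf} holds with constants that also depend on $F$. Reweighting the requests by a bounded factor, even adaptively, does not remove the obstacle.
\end{remark}

In the asymptotic statements below, $d\to\infty$ along any sequence of networks with bounded degrees and $M\le d^{\,p}$ for a fixed $p$. Paths, rings and grids of fixed dimension are examples. Constants may depend on $p$.

\begin{corollary}[Cube law]\label{cor:cube}
Suppose that Assumptions 1--2 hold, and fix $A>1$.
\begin{enumerate}
\item[(a)] For any noise levels in $[\bar\sigma/A,\bar\sigma]$ and any $t\ge d^3$, with probability tending to one,
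\[
R_{k,t}(x)\le(1+o(1))\,\beta_t^*(x)\qquad\text{for all $k$ and all }x\in J.
\]
\item[(b)] There are noise levels in $[\bar\sigma/A,\bar\sigma]$, an agent $v$ and a constant $c_A>0$ such that, for any $d\le t\le c_A\,d^3/\log^5d$, with probability tending to one,
\[
R_{v,t}(x)\ge\bigl(\sqrt A-o(1)\bigr)\,\beta_t^*(x)\qquad\text{for all }x\in J.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $T=t$. In both parts $\ell=O(\log t)$. Hence every $\varphi_k(t)$ is of order $b_t$, and $g_k(t)=o(b_t)$.

(a) Let $j$ have the least noise. Lemma~\ref{L:local}(a) gives $\beta_t^*(x)\ge(1-o(1))\varphi_j(t)$. Put $\tau=\lceil t/\log^{1/6}t\rceil$ and $s=t-\tau$. By Lemma~\ref{L:local}(b) and \eqref{eq:time}, $B_{j,s}(x)\le(1+o(1))\varphi_j(t)$ on $J$. For $\zeta=1/t$, the loss in Theorem~\ref{th:upper} is $O(t^{-1/3}\log^{1/6}t)=o(b_t)$.

(b) Take agents $v,v'$ at distance $d$, and put $\sigma_k=\bar\sigma A^{-\dist(k,v)/d}$. Assumption 3 holds with $\theta=(\log A)/d$, and \eqref{eq:cond} holds for small $c_A$. Theorem~\ref{th:conf}(ii) and Lemma~\ref{L:local}(a) give $R_{v,t}(x)\ge(1-o(1))\varphi(\bar\sigma,t)$. Lemma~\ref{L:local}(b) for $v'$ gives $\beta^*_t(x)\le(1+o(1))\varphi(\bar\sigma/A,t)$. Now apply \eqref{eq:noise}.
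\end{proof}

\section{Examples and variants}\label{sec:ex}
\subsection{Better sensors can give worse estimates}
Take agents $v,v'$ at distance $d$, and compare two assignments of noise levels on the same network:
\begin{align*}
\text{graded:}&\qquad \sigma_k=d^{-4\dist(k,v)/d}\ \text{ for all }k;\\
\text{degraded:}&\qquad \sigma_{v'}=d^{-4},\quad \sigma_k=1\ \text{ for all }k\ne v'.
\end{align*}
In both, $v$ has noise level $1$ and $v'$ has the same nearly exact sensor. Every other agent has a strictly better sensor in the graded network.

\begin{theorem}\label{th:paradox}
Suppose that Assumptions 1--2 hold. Let the noises $\eta_{k,t}\sim\mathcal N(0,\sigma_k^2)$ be independent of each other and of the inputs and requests. Fix $x\in(\frac14,\frac34)$ and any $1$-Lipschitz $m$. If $d^{3/2}\le t\le c\,d^3/\log^8d$, then with probability tending to one,
\begin{align*}
|\hat m_{v,t}(x)-m(x)|&\ge t^{-1/3}/\log t&&\text{in the graded network},\\
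|\hat m_{v,t}(x)-m(x)|&\le17\,d/t&&\text{in the degraded network}.
\end{align*}
\end{theorem}

At the upper end of this range of $t$, the ratio of the two errors is at least $d/\log^{O(1)}d$.

\begin{proof}
Take $T=t$, so that $\ell$ is of order $\log d$. The estimate $\hat m_{v,t}(x)$ is an average of outputs of one agent, whose corresponding inputs lie within $R_{v,t}(x)$ of $x$. Which outputs are averaged depends only on the inputs and requests. Conditionally on these, the error is Gaussian, and its mean is at most $R_{v,t}(x)$ in absolute value.

\emph{Graded network.} Theorem~\ref{th:conf} applies with $\theta=4(\log d)/d$. By Lemma~\ref{L:local}(c), $R_{v,t}(x)\le C_0b_t=o(1)$. The estimate is therefore local or comes from a tuple located in $J$. By Theorem~\ref{th:conf}(i), it was computed within $O(\log^2d)$ hops of $v$, by an agent with noise level at least $\frac12$. By Chernoff's bound, with probability tending to one, no agent has more than $Ctb_t$ inputs within $C_0b_t$ of $x$. The conditional standard deviation is then at least $c(tb_t)^{-1/2}=c\,t^{-1/3}\ell^{-1/6}$. Whatever its mean, such a Gaussian variable is smaller than $t^{-1/3}/\log t$ in absolute value with probability $o(1)$.

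\emph{Degraded network.} Call a tuple \emph{fine} if $v'$ created it, and \emph{coarse} otherwise. Fine tuples have bounds at most $\varepsilon:=d^{-4}\psi(1)$. Put $\lambda=8d/t$, so that $d\varepsilon=o(\lambda)$ and $\lambda\le8t^{-1/3}$. By \eqref{eq:mono} and Lemmas~\ref{L:profile} and~\ref{L:local}(a), with probability tending to one, $\beta_{v,t}(x)$ and all coarse bounds up to round $t$ are at least $c(t^{-1}\log t)^{1/3}>3\lambda$. We follow the process until a coarse tuple with bound at most $3\lambda$ first appears.

Let $v'=k_0,\dots,k_d=v$ be a shortest path, and put $I_i=[x-i\varepsilon,\,x+\lambda+i\varepsilon]$. For $i\le d$ these intervals lie in $[0,1]$ and have lengths between $\lambda$ and $2\lambda$. Say that $k_i$ is \emph{reached} once it has called \textsc{Append} on a fine tuple located in $I_i$. Agent $k_0$ is reached with probability $\lambda$ in each round.

Suppose that $k_i$ has been reached, with $i<d$. From then on, its store contains a tuple dominating the one appended. This tuple has bound at most $\varepsilon$ and a location $z\in I_{i+1}$. It dominates every coarse tuple located in $I_{i+1}$, so all the tuples stored in $I_{i+1}$ are fine. Write $I_{i+1}=[a,a']$. Every request in $\bigl(\frac{a+z}2,\frac{z+a'}2\bigr)$ is answered with a tuple located in $I_{i+1}$. Hence, in each round, $k_{i+1}$ is reached with conditional probability at least $\lambda/2$.

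The time until $v$ is reached, or the process is stopped, is thus stochastically dominated by a sum of $d+1$ independent geometric variables with parameter $\lambda/2$. This sum has mean at most $t/2$ and variance $O(t^2/d)$. So $v$ is reached by round $t$ with probability tending to one. Then $R_{v,t}(x)\le2\lambda=16d/t$, and the estimate comes from a fine tuple. Its conditional standard deviation is at most $d^{-4}=o(d/t)$, which proves the claim.
\end{proof}

\subsection{Other choices of \textsc{Append} and \textsc{Select}}
Elimination is optional in \cite{wkr}, and it never changes the current envelope of the agent that performs it. It is nevertheless essential for diffusion.

\begin{proposition}\label{pr:keep}
Suppose that Assumptions 1--2 hold and that \textsc{Append} keeps every tuple. For any noise levels, with probability at least $1-1/T$, no tuple gets farther than $\lceil15\Delta\ell\rceil$ hops from its creator during the first $T$ rounds.
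\end{proposition}

Crossing a network of bounded degree and polynomial size then takes at least $e^{cd}$ rounds.

\begin{proof}
Put $n=\lceil15\Delta\ell\rceil$. Fix a tuple and condition on its location $z$. An agent other than the creator can send it in round $r$ only if none of that agent's $r$ inputs is closer to the request than $z$. This event has probability at most
\[
\int_0^1(1-|u-z|)^r\,du\le\frac2{r+1}.
\]
Tracing first receipts, a tuple that gets farther than $n$ hops travels along a path of $n+1$ edges with distinct agents. For a fixed path and fixed rounds, the above events for its last $n$ hops are independent. We have $\sum_{r\le T}2/(r+1)\le2\ell$. A union bound over tuples, paths and increasing rounds gives a probability of at most
\[
MT\Delta^{n+1}\frac{(2\ell)^n}{n!}\le MT\Delta\,e^{-n}\le\frac1T. \qedhere
\]
\end{proof}

In the other direction, the nearest-tuple reply can be combined with the classical technique of pipelined broadcast, cf.\ \cite{topkis}. Divide $[0,1]$ into $Q$ equal cells, numbered modulo $Q$ and closed on the left; the last cell also contains $1$. Let \textsc{Append} keep one tuple with the smallest bound in each cell. Let $a_k$ be the distance from $k$ to a fixed root agent, assumed known to $k$. Agent $k$ requests the center of cell $n+a_k$ in round $2n$, and the center of cell $n-a_k$ in round $2n+1$. As before, one tuple is sent per round in each direction of an edge.

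\begin{proposition}\label{pr:fast}
With these routines and arbitrary inputs, let $(z,\mu,\beta)$ be any tuple created by round $s$. Then $B_{k,t}(x)\le\beta+|x-z|+1/Q$ for all $k$, all $x$ and all $t\ge s+4(Q+d)$.
\end{proposition}

\begin{proof}
Call an agent informed if it stores, in the cell of $z$, a tuple with bound at most $\beta$. It then stays informed, and it informs any neighbor that requests the center of this cell. Take a shortest path from the creator to the root. The next agent on this path requests the cell in an even round within $2Q$ rounds, and each later agent requests it two rounds after its predecessor. The root is therefore informed within $2Q+2d$ rounds. The odd rounds serve a shortest path from the root to $k$ in the same way. An informed agent satisfies the stated inequality.
\end{proof}

For a horizon $t$, take $Q=\lceil\sqrt t\,\rceil$. The loss $1/Q$ is $o(b_t)$, and the delay $4(Q+d)$ is $o(t)$ whenever $t/d\to\infty$. The proof of Corollary~\ref{cor:cube}(a), with Proposition~\ref{pr:fast} in place of Theorem~\ref{th:upper}, then gives the same conclusion for all such $t$. The order $d$ is optimal, since a tuple makes at most one hop per round.

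\section{Conclusions}\label{sec:con}
Nearest-tuple diffusion with random requests and Lipschitz elimination has a worst-case transient time of $d^{3+o(1)}$ rounds, for uniform inputs on networks of bounded degree and polynomial size. The slow case is a gradual change of sensor quality, in which each relay overwrites a slightly better tuple before a neighbor asks for it. This is also why better relays can harm a distant agent. Keeping one tuple per cell and scheduling the requests reduces the time to the order of the diameter at the same communication cost.

The results concern large diameters, and we have not optimized the constants. The two bounds in Corollary~\ref{cor:cube} differ by a factor of order $\log^5d$. We leave open the exact logarithmic factor and the exponent for multivariate inputs.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{L:profile}]
For $\kappa>1$,
\[
\frac{d\log\psi}{d\log\kappa}=-\frac12+\frac{\kappa}{2(1+\kappa)\log\bigl((1+\kappa)/\delta^2\bigr)}\in\Bigl[-\frac12,-\frac18\Bigr],
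\]
because $(1+\kappa)\log(1+\kappa)/\kappa\ge2\log2>\frac43$. For $\kappa<1$ the derivative equals $-1$. As $\psi$ is continuous,
\[
a^{-1}\psi(\kappa)\le\psi(a\kappa)\le a^{-1/8}\psi(\kappa)\qquad(a\ge1,\ \kappa>0).
\]
If $h$ is optimal for $\varphi(\sigma,at)$, use $ah$ in $\varphi(\sigma,t)$. If $h$ is optimal for $\varphi(\sigma,t)$, use $a^{-1/9}h$ in $\varphi(\sigma,at)$. This gives the two inequalities in \eqref{eq:time}. If $h$ is optimal for $\varphi(a\sigma,t)$, using $a^{-1/2}h$ in $\varphi(\sigma,t)$ gives the first inequality in \eqref{eq:noise}. The second is immediate.

Let $h_t=(t^{-1}\log t)^{1/3}$. Then $\psi(2th_t)$ is of order $h_t$, which gives the upper estimate of $\varphi$. For the lower estimate, every $h$ satisfies $h\ge h_t$ or $\psi(2th)\ge\psi(2th_t)$.

Finally, $t\,g_k(t)=\sqrt{\ell(t\varphi_k(t)+\ell)}$ is non-decreasing by \eqref{eq:time}. For $\ell\le t\le T$ we have $\varphi_k(t)\le\varphi(\bar\sigma,t)\le Cb_t$ and $\ell/t=b_t^3\le b_t$, which gives \eqref{eq:scales}.
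\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:local}]
With probability at least $1-1/(2T)$, the following holds for every agent, every block of $n$ consecutive rounds in $[1,T]$ and every interval $I\subset[0,1]$. The number $N(I)$ of that agent's inputs from the block that fall in $I$ satisfies
\begin{equation}\label{eq:bern}
\bigl|N(I)-n|I|\bigr|\le C\bigl(\sqrt{\ell\,n|I|}+\ell\bigr).
\end{equation}
For intervals whose endpoints are multiples of $1/T$, this is Bernstein's inequality with a union bound over at most $MT^2(T+1)^2$ cases. Rounding the endpoints of any other interval changes $n|I|$ by at most $2$. We work on this event.

(a) Let $h$ attain $\beta^\sigma_{k,t}(x)$, and write $\varphi,g$ for $\varphi(\sigma,t),g(\sigma,t)$. We may assume $h\le\varphi$. Since $tg=\sqrt{\ell(t\varphi+\ell)}$, inequality \eqref{eq:bern} gives $\kappa_{k,t}(x,h)\le2t(h+Cg)$. Therefore
\[
\varphi\le h+Cg+\sigma\psi\bigl(2t(h+Cg)\bigr)\le\beta^\sigma_{k,t}(x)+Cg .
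\]

(b) Write $g=g_k(t)$. All the intervals used below lie within $Cb_t$ of $x$, by \eqref{eq:scales}. They are thus contained in $[0,1]$ when $t_0/\ell$ is large.

There are at least $\ell/(4g)$ rounds in $[t-\ell/(4g),t]$, and all of them are at least $3t/4$ because $g\ge\ell/t$. By \eqref{eq:bern}, one of them, $r$, has an input $z=\xi_{k,r}$ with $|z-x|\le Cg$. By Lemma~\ref{L:profile}, $g_k(r)\le2g$ and
\[
\varphi_k(r)\le\frac tr\,\varphi_k(t)\le\varphi_k(t)+\frac{\ell\,\varphi_k(t)}{3tg}\le\varphi_k(t)+g .
\]
Let $h$ attain $\varphi_k(r)$. Then $\sqrt{\ell rh}$ and $\ell$ are both at most $r\,g_k(r)\le2rg$. For a large constant $C'$, inequality \eqref{eq:bern} gives
\[
\kappa_{k,r}(z,h+C'g)\ge2rh+2C'rg-C(1+\sqrt{C'})\,rg\ge2rh .
\]
Hence $\beta_{k,r}(z)\le\varphi_k(r)+C'g$. The local tuple of round $r$ therefore gives at $x$ a bound of at most $\varphi_k(t)+Cg$. This bounds $B_{k,t}(x)$, and by \eqref{eq:mono} it bounds $\beta_{k,t}(x)$ as well.

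(c) The ratio $tb_t/\ell=b_t^{-2}$ is large for $t\ge t_0$. By \eqref{eq:bern}, some round $r\in[t/2,t]$ has an input $z=\xi_{k,r}$ within $b_t$ of $x$, and $\kappa_{k,r}(z,b_t)\ge tb_t/4$. Thus $B_{k,t}(x)\le2b_t+\bar\sigma\psi(tb_t/4)\le Cb_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:walks}]
Condition on the inputs, and fix $z$, $(\rho_r)$, $a$ and $a'$. Put $P=\sum_{r=a}^{a'}\rho_r$ and $n=\lceil15\Delta P+6\ell\rceil$. A violation of the claim has an initial segment of length exactly $n$. There are at most $M\Delta^n$ walks with $n$ vertices. For each of them, suitable rounds exist with probability at most
\[
\sum_{a\le r_1<\dots<r_n\le a'}\ \prod_{i=1}^n2\rho_{r_i}\le\frac{(2P)^n}{n!}.
\]
Since $2e^2<15$, the total is at most $M(2e\Delta P/n)^n\le Me^{-n}\le Me^{-6\ell}$. There are at most $MT(M+1)T^2$ choices of $z$, $(\rho_r)$, $a$ and $a'$. The probability of any violation is therefore at most $2(MT)^{-3}\le1/(2T)$.
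\end{proof}

\end{document}
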